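# A short proof of linear convergence for a distributed solver of linear matrix equations

Claude

*Autonomous unpublished manuscript*

Dear editor,

Least squares solutions of linear equations can be computed over a network by primal-dual iterations. For the matrix equation $AX_oB=C$, Cheng et al. [1] proposed such an iteration with four variables per agent, simplifying the continuous-time design in [2]. Their main result, Theorem 2 of [1], asserts linear convergence for every step size $0<\alpha<1/(h_m+s_1)$, in the notation recalled below. It assumes a connected undirected graph, $A$ of full column rank, and $B$ of full row rank.

The obstacle in analyzing these methods is that the Laplacian is singular, so the iteration matrix has the eigenvalue 1. The analyses of related solvers in [3–5] obtain an equilibrium from Lagrange multiplier theory and then treat the neutral directions separately. Ref. [3] uses a Lyapunov function and a Jordan decomposition. Ref. [4] studies a quadratic eigenvalue problem and proves that the eigenvalue 1 is semisimple. Ref. [5] uses semistability and oblique projections. Ref. [6] gives a short energy argument, but its step-size conditions do not cover the range in [1].

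This letter proves linear convergence on connected undirected graphs for the whole step-size range of [1] and for arbitrary initial states. Firstly, we work in a subspace that contains every update. There, one eigenvector identity gives both the existence of an equilibrium and convergence to it, and no rank conditions are needed. Secondly, the same identity gives a closed-form rate when there are at least two agents. The error formula in [1] is printed as an equality that cannot hold literally, so we state linear convergence as an inequality (see Remark 1).

*Graph theory.* The agents are the nodes $\mathcal V=\{1,\dots,n\}$ of a graph $\mathcal G$ with positive edge weights and Laplacian $L=[l_{ij}]$.

**Assumption 1.** $\mathcal G$ is an undirected connected graph.

Under this assumption, $L=L^{\mathrm T}\succeq0$ and $\ker L=\operatorname{span}\{\mathbf 1_n\}$. We write $s_1$ for the largest eigenvalue of $L$.

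*Problem formulation.* Let $A\in\mathbb R^{m\times p}$, $B\in\mathbb R^{q\times r}$, and $C\in\mathbb R^{m\times r}$. The least squares solutions of $AX_oB=C$ are the solutions of the normal equation
$$A^{\mathrm T}(AX_o^*B-C)B^{\mathrm T}=\mathbf 0. \tag{1}$$
If $\operatorname{rank}A=p$ and $\operatorname{rank}B=q$, then $A^{\mathrm T}A$ and $BB^{\mathrm T}$ are invertible, and the solution is unique.

Agent $i$ knows the $i$th row block $A_{\mathrm hi}=E_iA$ of $A$, where $E_i$ is the corresponding row block of $I_m$. It also knows the $i$th column blocks $B_{\mathrm vi}$ and $C_{\mathrm vi}$ of $B$ and $C$. For $X\in\mathbb R^{p\times q}$ and $Y\in\mathbb R^{m\times q}$, put
$$f_i(X,Y)=\tfrac12\|A_{\mathrm hi}X-E_iY\|_{\mathrm F}^2+\tfrac12\|YB_{\mathrm vi}-C_{\mathrm vi}\|_{\mathrm F}^2,\qquad f=\sum_{i=1}^nf_i .$$
The optimization model of [1] is
$$\min\ \sum_{i=1}^n f_i(X_i,Y_i)\quad\text{s.t.}\quad X_i=X_j,\ Y_i=Y_j,\ \forall i,j\in\mathcal V, \tag{2}$$
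and its algorithm is
$$\begin{cases}
X_{i,t+1}=X_{i,t}-\alpha\big[\nabla_Xf_i(X_{i,t},Y_{i,t})+\sum_jl_{ij}(\Lambda_{1j,t}+X_{j,t})\big],\\
Y_{i,t+1}=Y_{i,t}-\alpha\big[\nabla_Yf_i(X_{i,t},Y_{i,t})+\sum_jl_{ij}(\Lambda_{2j,t}+Y_{j,t})\big],\\
\Lambda_{1i,t+1}=\Lambda_{1i,t}+\alpha\sum_jl_{ij}X_{j,t},\\
\Lambda_{2i,t+1}=\Lambda_{2i,t}+\alpha\sum_jl_{ij}Y_{j,t}.
\end{cases} \tag{3}$$

The link between (1) and (2) is Theorem 1 of [1], which we reprove in the following form.

**Theorem 1.** Suppose that $\nabla f(X_o^*,Y_o^*)=\mathbf 0$, as is the case when $(\mathbf 1_n\otimes X_o^*,\mathbf 1_n\otimes Y_o^*)$ solves (2). Then $X_o^*$ satisfies (1), and $A^{\mathrm T}(AX_o^*-Y_o^*)=\mathbf 0$.

To write (3) compactly, let $z_i=\operatorname{col}(\operatorname{vec}X_i,\operatorname{vec}Y_i)$ and $\lambda_i=\operatorname{col}(\operatorname{vec}\Lambda_{1i},\operatorname{vec}\Lambda_{2i})$. Then $f_i(X_i,Y_i)=\frac12\|H_iz_i-d_i\|^2$, where
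$$H_i=\begin{bmatrix}I_q\otimes A_{\mathrm hi}&-I_q\otimes E_i\\ \mathbf 0&B_{\mathrm vi}^{\mathrm T}\otimes I_m\end{bmatrix},\qquad d_i=\begin{bmatrix}\mathbf 0\\ \operatorname{vec}C_{\mathrm vi}\end{bmatrix}.$$
Stack $z_i,\lambda_i,d_i$ over the agents into $z,\lambda,d$, and set
$$F=\operatorname{blkdiag}\{H_1,\dots,H_n\},\quad H=F^{\mathrm T}F,\quad K=L\otimes I_{(p+m)q},\quad Q=H+K.$$
In terms of the state $w=\operatorname{col}(z,\lambda)$, algorithm (3) is
$$w_{t+1}=w_t-\alpha(Mw_t-g),\qquad M=\begin{bmatrix}Q&K\\-K&\mathbf 0\end{bmatrix},\quad g=\begin{bmatrix}F^{\mathrm T}d\\ \mathbf 0\end{bmatrix}. \tag{4}$$
With $h_m=\|H\|_2$, the step-size condition of [1] is
$$0<\alpha<1/\kappa,\qquad \kappa=h_m+s_1. \tag{5}$$
Finally, define
$$\rho=\max\{|1-\alpha\mu| : \mu\text{ is a nonzero eigenvalue of }M\}.$$

**Theorem 2.** Let Assumption 1 and (5) hold. Then $1-\alpha\kappa\le\rho<1$. From every initial state, algorithm (3) converges to an equilibrium $w^*$ at which all agents hold the same least squares solution $X_o^*$. For each $\gamma\in(\rho,1)$ there is a constant $c$, independent of the initial state, such that
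$$\|X_{i,t}-X_o^*\|_{\mathrm F}\le\|w_t-w^*\|\le c\,\gamma^t\|w_0-w^*\|,\qquad i\in\mathcal V,\ t\ge0. \tag{6}$$
Each such $\gamma$ has the form $1-\alpha\sigma$ with $\sigma\in(0,h_m+s_1)$. If $\operatorname{rank}A=p$ and $\operatorname{rank}B=q$, then $X_o^*$ is the unique least squares solution.

A valid rate can also be given without computing the spectrum of $M$.

**Corollary 1.** Let Assumption 1 and (5) hold, with $n\ge2$. Let $\nu$ and $s$ be the smallest positive eigenvalues of $Q$ and $L$, respectively. Then (6) holds with $\gamma=1-\alpha\sigma_0$, where
$$\sigma_0=\min\Big\{\frac{\nu(1-\alpha s_1)}2,\ \Big(\frac1\nu+\frac{\kappa}{s^2}\Big)^{-1}\Big\}.$$

**Remark 1.** In [1], the estimate is printed as $\|X_{i,t}-X_o^*\|=\gamma^t\|X_{i,0}-X_o^*\|$ with $\gamma=1-\alpha|\sigma_1|$. The letter specifies $\sigma_1$ only by $|\sigma_1|\in(0,h_m+s_1)$. This equality is false as written, because an agent that starts at $X_o^*$ can be moved away by the other variables. The right-hand side must therefore account for their initial errors too, as (6) does. Appendix D gives an example and shows that no rate below $\rho$ is possible in (6).

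**Remark 2.** The eigenvector calculation in Appendix B is a standard device for saddle point matrices; see Benzi and Simoncini [7]. Range spaces are used in [6] to confine the multiplier, and in [5] to identify the limit after convergence is known. The simplification here comes from restricting the whole primal-dual update to a range space before choosing an equilibrium. The proof then needs no multiplier existence theorem, Lyapunov function, strong convexity lemma, or analysis of the eigenvalue 1. This comparison is with the arguments in [3–6], as the online appendixes of [1] were not available to us.

**Remark 3.** When $Q\succ0$, Corollary 1 of [6] can be applied to (3), but it requires $\alpha\le\lambda_{\min}(Q)/(2s_1^2)$. Testing $Q$ on $\ker K$ gives $\lambda_{\min}(Q)\le h_m$, so this requirement excludes part of the range (5) whenever $s_1>h_m$. On the other hand, Ref. [6] covers nonquadratic costs, which our argument does not.

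*Conclusion.* On a connected undirected graph and under (5), linear convergence of the solver in [1] follows from one eigenvector identity on a subspace containing its updates. The argument allows arbitrary initial states and coefficient matrices of any rank. All proofs are given below.

## Appendix A. Proof of Theorem 1

Summing the blocks gives $f(X,Y)=\frac12\|AX-Y\|_{\mathrm F}^2+\frac12\|YB-C\|_{\mathrm F}^2$, and (2) amounts to minimizing $f$. With $R=AX_o^*-Y_o^*$, the condition $\nabla f=\mathbf 0$ reads
$$A^{\mathrm T}R=\mathbf 0,\qquad (Y_o^*B-C)B^{\mathrm T}=R.$$
Hence $A^{\mathrm T}(AX_o^*B-C)B^{\mathrm T}=A^{\mathrm T}(RBB^{\mathrm T}+R)=\mathbf 0$. ∎

## Appendix B. Proof of Theorem 2

We use one textbook consequence of the spectral radius formula [8, Section 5.6]. If a linear operator $T$ on a finite-dimensional normed space has spectral radius less than $\gamma$, then $\|T^t\|\le c\gamma^t$ for some $c$ and all $t\ge0$.

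*Step 1: the subspace.* Let $\mathcal W=\operatorname{range}Q\times\operatorname{range}K$. Since $Q=F^{\mathrm T}F+K$ and $K\succeq0$, we have $\ker Q\subseteq\ker F\cap\ker K$. Taking orthogonal complements shows that $\operatorname{range}Q$ contains the ranges of $F^{\mathrm T}$ and $K$. Thus $\mathcal W$ contains $g$ and $\operatorname{range}M$, and is invariant under $M$. It is nonzero because $F\ne\mathbf 0$.

*Step 2: the eigenvalues.* Let $\mu$ be an eigenvalue of $M|_{\mathcal W}$, with eigenvector $(u,v)$ in the complexification of $\mathcal W$:
$$Qu+Kv=\mu u,\qquad -Ku=\mu v,\qquad \|u\|^2+\|v\|^2=1. \tag{B1}$$
Here $u\neq0$, since otherwise $v\in\ker K\cap\operatorname{range}K=\{0\}$. Put $a=u^\dagger Qu$, where $\dagger$ denotes the conjugate transpose. As $u\in\operatorname{range}Q$ and $0\preceq Q\preceq\kappa I$, we have $0<a\le\kappa$.

Multiply the first equation of (B1) by $u^\dagger$. The second gives $u^\dagger Kv=-\bar\mu\|v\|^2$, so
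$$a=\mu\|u\|^2+\bar\mu\|v\|^2. \tag{B2}$$
The real part of (B2) says that $\operatorname{Re}\mu=a$. If $\mu$ is real, then $0<1-\alpha\mu<1$ by (5).

If $\mu$ is not real, the imaginary part of (B2) says that $\|u\|^2=\|v\|^2=\frac12$. Since $K^2\preceq s_1K\preceq s_1Q$, we get $|\mu|^2=2\|Ku\|^2\le2s_1a$. Therefore
$$|1-\alpha\mu|^2=1-2\alpha a+\alpha^2|\mu|^2\le1-2\alpha a(1-\alpha s_1)<1. \tag{B3}$$

In both cases $\mu\ne0$ and $1-\alpha\kappa\le|1-\alpha\mu|<1$. Every nonzero eigenvalue of $M$ is an eigenvalue of $M|_{\mathcal W}$, because $\operatorname{range}M\subseteq\mathcal W$. Hence $M|_{\mathcal W}$ is invertible, and $T=(I-\alpha M)|_{\mathcal W}$ has spectral radius $\rho\in[1-\alpha\kappa,1)$.

*Step 3: the limit.* Since $Mw_0-g\in\mathcal W$, there is $e\in\mathcal W$ with $Me=Mw_0-g$. Then $w^*=w_0-e$ satisfies $Mw^*=g$, and (4) gives
$$w_t-w^*=T^te. \tag{B4}$$
Thus $\|w_t-w^*\|\le c\gamma^t\|w_0-w^*\|$ for every $\gamma\in(\rho,1)$, and $\sigma=(1-\gamma)/\alpha$ lies in $(0,\kappa)$.

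The second block of $Mw^*=g$ is $Kz^*=0$, so by Assumption 1 all agents hold the same pair $(X_o^*,Y_o^*)$. The first block then reads $\nabla f_i(X_o^*,Y_o^*)+\sum_jl_{ij}\lambda_j^*=0$, with the gradient vectorized. Summing over $i$ and using $\sum_il_{ij}=0$ gives $\nabla f(X_o^*,Y_o^*)=\mathbf 0$. By Theorem 1, $X_o^*$ is a least squares solution. Since $\operatorname{vec}(X_{i,t}-X_o^*)$ is a block of $w_t-w^*$, (6) follows. ∎

## Appendix C. Proof of Corollary 1

Since $0<\alpha\sigma_0\le\alpha\nu/2<1$, it suffices to show that $|1-\alpha\mu|<1-\alpha\sigma_0$ for each $\mu$ in (B1). As $u\in\operatorname{range}Q$ and $v\in\operatorname{range}K$, we have $\nu\|u\|^2\le a$ and $s\|v\|\le\|Kv\|$.

If $\mu$ is not real, then $a\ge\nu/2$, and (B3) gives $|1-\alpha\mu|^2\le1-2\alpha\sigma_0<(1-\alpha\sigma_0)^2$.

If $\mu$ is real, then $a=\mu$. From (B1) and $Q^2\preceq\kappa Q$,
$$s^2\|v\|^2\le\|Qu-\mu u\|^2=\|Qu\|^2-2\mu^2+\mu^2\|u\|^2<\kappa\mu .$$
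Thus $1=\|u\|^2+\|v\|^2<\mu(1/\nu+\kappa/s^2)$. It follows that $\mu>\sigma_0$, so $0<1-\alpha\mu<1-\alpha\sigma_0$. ∎

## Appendix D. On the form of the estimate

Take two agents joined by an edge, with $A=[1,1]^{\mathrm T}$, $B=[1,1]$, and $C=\mathbf 0$. Each agent holds one row of $A$ and one column of $B$ and $C$. The rank conditions hold and $X_o^*=0$. Start from $X_{i,0}=\varepsilon$, $Y_{i,0}=[1,1]^{\mathrm T}$, and zero multipliers. Then (3) gives $X_{i,1}=(1-\alpha)\varepsilon+\alpha$, so $|X_{i,1}|/|X_{i,0}|\to\infty$ as $\varepsilon\to0$. No bound $\|X_{i,t}-X_o^*\|\le c\gamma^t\|X_{i,0}-X_o^*\|$ can therefore hold with $c$ independent of the initial state.

Now consider any data satisfying the hypotheses of Theorem 2, and choose $\mu,u,v$ in (B1) with $|1-\alpha\mu|=\rho$. Start two runs from an equilibrium plus the real and the imaginary part of $(u,v)$, respectively. By (B4), their squared errors at time $t$ add up to $\rho^{2t}$. Hence (6) fails for every $0<\gamma<\rho$.
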